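\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\LL}{\mathscr L}
\newcommand{\cA}{\mathscr A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cW}{\mathcal W}
\newcommand{\bx}{\mathbf x}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof of convergence bounds for modified EM schemes]{A short proof of the non-asymptotic convergence bounds of modified EM schemes for non-dissipative SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

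\begin{abstract}
Bao, Hao and Ren bounded the long-time error of a general modified Euler scheme in a Lyapunov-weighted quasi-Wasserstein distance, without assuming dissipativity at infinity. Their proof couples the scheme with the diffusion by an approximate reflection. We give a short proof in which no processes are coupled. A maximum principle with one explicit barrier bounds the gradient of the solution to the Kolmogorov equation. It\^o's formula along the scheme and Kantorovich--Rubinstein duality then give the theorem. The argument needs no growth or stability assumption on the modified drift, and its remainder term involves the scheme alone. A change of norm gives the companion theorem for degenerate SDEs, also under fewer assumptions.
\end{abstract}

\maketitle

\section{Background and main results}

For a globally dissipative SDE, the long-time error of an Euler--Maruyama (EM) type scheme can be estimated by driving the scheme and the SDE with the same noise; see e.g.\ \cite{FG}. If the drift is dissipative only at large distances, contraction comes instead from the reflection coupling \cite{LR} combined with a concave cost \cite{Eb}. We refer to \cite{BMW} for modified EM schemes in that setting.

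For non-dissipative SDEs only a Lyapunov condition is available, and it is natural to multiply a bounded distance by the Lyapunov function, as in the weak Harris theorem \cite{HMS}. Eberle, Guillin and Zimmer proved contraction for such costs in the elliptic case \cite{EGZ1} and in the kinetic case \cite{EGZ2}. Bao, Hao and Ren \cite{BHR} then obtained error bounds for modified EM schemes. They couple two processes with different drifts, which cannot be kept together once they meet. The reflection must therefore be switched off gradually near the diagonal, and the resulting errors must be controlled.

The purpose of this note is to show that this construction can be avoided. We combine two known ideas. The first is to express the error through the Kolmogorov equation of the exact diffusion. This goes back at least to Talay and Tubaro \cite{TT}; see \cite{CDO} for bounds that are uniform in time and \cite{RS} for Markov chains. The version closest to ours is the Duhamel and duality argument of Lyu and Huang \cite{LH}, which concerns globally Lipschitz drifts that are dissipative at infinity, and an unweighted metric.

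The second idea is the doubling of variables of Ishii and Lions \cite{IL}, which is the analytic counterpart of reflection \cite{PP}. Porretta \cite{Po} combined it with Lyapunov functions to prove long-time decay. Porretta and Redaelli \cite{PR} used it to obtain decay in weighted Lipschitz seminorms of the kind considered here, including for hypoelliptic operators. Weighted gradient bounds also follow from coupling \cite[Corollary 2.4]{EGZ1}. Thus Lemmas \ref{lem:grad} and \ref{lem:grad2} below are estimates of a known type. We prove them in full, and we use no result from any of the papers just mentioned.

\subsection{Non-asymptotic convergence bound: non-degenerate case}

Let $(W_t)_{t\ge0}$ be a $d$-dimensional Brownian motion. We compare the SDE
\begin{equation}\label{sde}
\dd X_t=b(X_t)\,\dd t+\dd W_t
\end{equation}
with the scheme
\begin{equation}\label{em}
\dd X^{(\delta)}_t=b^{(\delta)}(X^{(\delta)}_{t_\delta})\,\dd t+\dd W_t,\qquad t_\delta:=\lfloor t/\delta\rfloor\delta,
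\end{equation}
where $\delta>0$ and $b^{(\delta)}:\R^d\to\R^d$ is measurable. The classical, tamed and truncated EM schemes have this form. The process \eqref{em} is given explicitly on each step, so it exists for all times. A superscript $\mu$ or $\nu$ indicates the initial law.

Write $\LL=\frac12\Delta+\la b,\nabla\ra$. We make the following assumptions.
\begin{enumerate}
\item[$(\mathbf H_1)$] $b=b_0+b_1$, where $b_1$ is locally Lipschitz and, for some $K_1,K_2>0$, $\alpha\in(0,1)$ and all $x,y\in\R^d$,
\[
\la x-y,b_1(x)-b_1(y)\ra\le K_1|x-y|^2,\qquad |b_0(x)-b_0(y)|\le K_2|x-y|^\alpha .
\]
\item[$(\mathbf H_2)$] There are a $C^2$ function $V:\R^d\to[1,\infty)$ with compact sublevel sets and constants $\lambda_V,C_V>0$ such that $\LL V\le-\lambda_VV+C_V$.
\item[$(\mathbf H_3')$] $\|\nabla^2V\|_{\rm HS}\le L_V(1+V^\eta)$ for some $L_V>0$ and $\eta\in[0,1]$.
\end{enumerate}
Since $b$ is continuous and $(\mathbf H_2)$ holds, \eqref{sde} has a non-explosive weak solution for each initial law. Any such solution may be used below.

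\begin{remark}\label{rem:hyp}
Theorem 1.2 of \cite{BHR} assumes $(\mathbf H_1)$, $(\mathbf H_2)$ and $(\mathbf H_3')$ with $\eta<1$. It also assumes that
\begin{gather*}
\la\nabla V,b^{(\delta)}\ra\le L_V(1+V),\qquad |b^{(\delta)}(x)|\le c_*+c^*\delta^{-\theta}|x|\quad(0<\theta\le1/2),\\
\big(V(x)^\eta|y|^2\big)\vee\sup_{s\in[0,1]}V(y+s(x-y))\le L_V(1+V(x)+V(y)).
\end{gather*}
We do not need these three conditions. In particular, $V$ may grow more slowly than $|x|^2$.
\end{remark}

For a cost $\rho\ge0$ and probability measures $\mu,\nu$, let $\cW_\rho(\mu,\nu)\in[0,\infty]$ be the infimum of $\int\rho\,\dd\pi$ over all probability measures $\pi$ with marginals $\mu$ and $\nu$. We write $\mu(f)=\int f\,\dd\mu$ and
\begin{equation}\label{rho}
\rho_V(x,y):=(1\wedge|x-y|)\,(1+V(x)+V(y)).
\end{equation}

\begin{theorem}\label{thm1}
Assume $(\mathbf H_1)$, $(\mathbf H_2)$ and $(\mathbf H_3')$. There are constants $\lambda_0,C_0>0$ such that, for all $\delta>0$, all measurable $b^{(\delta)}$, all probability measures $\mu,\nu$ on $\R^d$ and all $t\ge0$,
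\begin{equation}\label{main}
\cW_{\rho_V}\big(\Law(X^{(\delta),\mu}_t),\Law(X^\nu_t)\big)\le C_0\ee^{-\lambda_0t}\,\cW_{\rho_V}(\mu,\nu)+C_0\int_0^t\ee^{-\lambda_0(t-s)}\,\E R^\delta_s\,\dd s,
\end{equation}
where
\[
R^\delta_s:=\big|b(X^{(\delta),\mu}_s)-b^{(\delta)}(X^{(\delta),\mu}_{s_\delta})\big|\,V(X^{(\delta),\mu}_s).
\]
\end{theorem}

\begin{remark}\label{rem:implies}
Theorem \ref{thm1} contains \cite[Theorem 1.2]{BHR}. The bound stated there is \eqref{main} with $\E R^\delta_s$ replaced by $\limsup_{\varepsilon\to0}\E R^{\delta,\varepsilon}_s$, where
\[
R^{\delta,\varepsilon}_s=\big|b(X^{(\delta,\varepsilon)}_s)-b^{(\delta)}(X^{(\delta,\varepsilon)}_{s_\delta})\big|\,\big(1+V(X^{\delta,\varepsilon}_s)+V(X^{(\delta,\varepsilon)}_s)\big)
\]
and $(X^{\delta,\varepsilon},X^{(\delta,\varepsilon)})$ is the coupled process \cite[(2.3)]{BHR}. By definition, $X^{(\delta,\varepsilon)}$ has initial law $\mu$ and solves \eqref{em} with $\dd W$ replaced by $h\Pi\,\dd\overline W+\sqrt{1-h^2}\,\dd\widetilde W$. Here $h\in[0,1]$ and the orthogonal matrix $\Pi$ are adapted, and $\overline W,\widetilde W$ are independent Brownian motions. This noise is a Brownian motion by L\'evy's theorem, so the process $X^{(\delta,\varepsilon)}$ has the law of $X^{(\delta),\mu}$. Dropping the positive term $1+V(X^{\delta,\varepsilon}_s)$ gives $\E R^\delta_s\le\E R^{\delta,\varepsilon}_s$ for every $\varepsilon$.
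\end{remark}

\begin{remark}
The only earlier proof known to us is the one in \cite{BHR}. It requires the construction of the coupled SDE, a moment bound for the scheme, an equation for the radial process, the It\^o--Tanaka formula for a truncated cost, two drift estimates, and the limit $\varepsilon\to0$ (see Lemmas 2.2--2.6 there). Here the two drift estimates become the single computation \eqref{AF}, and the other steps are not needed. They are replaced by two elementary lemmas and one application of It\^o's formula to a bounded function. Our constants are explicit: $\lambda_0$ and $M$ are given in \eqref{const}, and $C_0=9\ee^{\kappa}M$ with $\kappa=\sqrt{2L_V}$. We do not claim that they improve those of \cite{BHR}.
\end{remark}

\subsection{Non-asymptotic convergence bound: degenerate case}

Now let $a\ge0$ and $b>0$ be numbers, and let $U:\R^{2d}\to\R^d$. For $\bx=(x,y)\in\R^d\times\R^d$ put $B(\bx)=(ax+by,U(x,y))$. Consider the following SDE on $\R^{2d}$ and its EM scheme:
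\begin{equation}\label{kin}
\dd Z_t=B(Z_t)\,\dd t+(0,\dd W_t),\qquad \dd Z^{(\delta)}_t=B(Z^{(\delta)}_{t_\delta})\,\dd t+(0,\dd W_t).
\end{equation}
The generator is now $\LL=\frac12\Delta_y+\la B,\nabla\ra$. We assume the following.
\begin{enumerate}
\item[$(\mathbf B_1)$] $|U(x,y)-U(x',y')|\le L(|x-x'|+|y-y'|)$ for some $L>0$.
\item[$(\mathbf B_2)$] There are a $C^1$ function $V:\R^{2d}\to[1,\infty)$, twice continuously differentiable in $y$ and with compact sublevel sets, and constants $\lambda_V,C_V>0$ such that $\LL V\le-\lambda_VV+C_V$.
\item[$(\mathbf B_3')$] $|\nabla V|\le\kappa V$ for some $\kappa>0$.
\end{enumerate}
The cost $\rho_V$ on $\R^{2d}$ is again defined by \eqref{rho}.

\begin{theorem}\label{thm2}
Assume $(\mathbf B_1)$, $(\mathbf B_2)$ and $(\mathbf B_3')$. There are constants $\lambda_0,C_0>0$ such that, for all $\delta>0$, all probability measures $\mu,\nu$ on $\R^{2d}$ and all $t\ge0$,
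\begin{align*}
\cW_{\rho_V}\big(\Law(Z^{(\delta),\mu}_t),\Law(Z^\nu_t)\big)&\le C_0\ee^{-\lambda_0t}\,\cW_{\rho_V}(\mu,\nu)\\
&\quad+C_0\int_0^t\ee^{-\lambda_0(t-s)}\,\E\Big[\big|Z^{(\delta),\mu}_s-Z^{(\delta),\mu}_{s_\delta}\big|\,V(Z^{(\delta),\mu}_s)\Big]\dd s.
\end{align*}
\end{theorem}

\begin{remark}
This contains \cite[Theorem 1.8]{BHR}, by the argument of Remark \ref{rem:implies}. The norm $|x|+|y|$ used there changes the cost by a factor of at most $\sqrt2$. That theorem also assumes a weighted Lipschitz bound on $\nabla_yV$ and finite $V$-moments of the scheme, and we need neither. The rates for particular schemes in \cite[Theorems 1.6 and 1.10]{BHR} are derived from the two general bounds by moment estimates, which we do not revisit.
\end{remark}

Section \ref{sec2} contains the whole proof of Theorem \ref{thm1}. Section \ref{sec3} adapts it to Theorem \ref{thm2}.

\section{Proof of Theorem \ref{thm1}}\label{sec2}

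A \emph{classical solution with datum $f$} is a function $u\in C_b([0,\infty)\times\R^d)\cap C^{1,2}((0,\infty)\times\R^d)$ such that $\partial_tu=\LL u$ for $t>0$ and $u(0,\cdot)=f$. Besides It\^o's formula, we use two standard facts. Neither says anything about gradient bounds or long-time decay.
\begin{enumerate}
\item[(F1)] \emph{Existence} \cite[Theorem 2.2]{KLL}. Suppose that $b$ is locally H\"older continuous and that $\LL V\le cV$ for some $c>0$ and some $C^2$ function $V$ tending to $+\infty$ at infinity. Then every $f\in C_b(\R^d)$ is the datum of a classical solution.
\item[(F2)] \emph{Kantorovich--Rubinstein duality} \cite[Theorem 1.14]{Vi}. If $D$ is a lower semicontinuous metric on $\R^d$, then $\cW_D(\mu,\nu)$ is the supremum of $\mu(f)-\nu(f)$ over bounded measurable $f$ with $|f(x)-f(y)|\le D(x,y)$.
\end{enumerate}
Our assumptions give the hypotheses of (F1) with $c=C_V$.

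The Hessian bound is used only in the following Landau type inequality.

\begin{lemma}\label{lem:V}
With $\kappa:=\sqrt{2L_V}$ we have $|\nabla V|\le\kappa V$. Hence $V(z)\le\ee^{\kappa|z-x|}V(x)$ for all $x,z$.
\end{lemma}

\begin{proof}
For a unit vector $e$, the function $v(s)=V(x+se)$ satisfies $v''\le\kappa^2v$, by $(\mathbf H_3')$ and $V\ge1$. So $w=v'+\kappa v$ satisfies $w'\le\kappa w$. If $w(0)<0$, then $v'(s)\le w(s)\le w(0)\ee^{\kappa s}\le w(0)$ for all $s\ge0$, which contradicts $v\ge1$. Thus $-\la\nabla V(x),e\ra\le\kappa V(x)$ for every $e$.
\end{proof}

The cost $\rho_V$ need not be a metric, but it is comparable to one, and so it can be tested against functions. (For related weighted metrics and weak triangle inequalities, see \cite{HM} and \cite[Lemma 4.14]{HMS}.) Let $\cF$ be the set of bounded functions $f$ with $|f(x)-f(y)|\le\rho_V(x,y)$ for all $x,y$. Such functions are continuous.

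\begin{lemma}\label{lem:dual}
For all probability measures $\mu,\nu$,
\[
\cW_{\rho_V}(\mu,\nu)\le3\ee^\kappa\sup_{f\in\cF}\big(\mu(f)-\nu(f)\big).
\]
\end{lemma}

\begin{proof}
The function
\[
D(x,y):=\sup_{z}V(z)\,\big|(1\wedge|x-z|)-(1\wedge|y-z|)\big|
\]
is symmetric and lower semicontinuous, and it satisfies the triangle inequality. Taking $z=x$ and $z=y$ gives $D(x,y)\ge(1\wedge|x-y|)(V(x)\vee V(y))\ge\rho_V(x,y)/3$. Conversely, the factor multiplying $V(z)$ is at most $1\wedge|x-y|$. It vanishes unless $z$ is within distance $1$ of $x$ or $y$, and in that case $V(z)\le\ee^\kappa(V(x)\vee V(y))$. So $D$ is a metric with $\rho_V/3\le D\le\ee^\kappa\rho_V$, and (F2) gives the claim.
\end{proof}

We next define the barrier. Its multiplicative form is that of \cite{HMS,EGZ1,BHR}. Its profile $g$ is a variant of the function $\Phi$ in \cite[(2.26)]{EGZ1}, which we use without truncation or correction. Let $K=K_1+K_2$ and
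\begin{equation}\label{g}
g(r):=\int_0^r\exp\Big(-\frac K4s^2-\Big(\frac K2+\kappa+1\Big)s\Big)\dd s,\qquad r\ge0.
\end{equation}
Then $g$ is concave and $0<g'(r)\le\ee^{-r}$, and we have
\begin{equation}\label{gprop}
g(1)(1\wedge r)\le g(r)\le1\wedge r,\qquad 2g''(r)+(K+Kr+2\kappa)g'(r)=-2g'(r).
\end{equation}
Let $\ell$ be an upper bound for the diameter of $\{V\le4C_V/\lambda_V\}$, and set
\begin{equation}\label{const}
A:=1+\frac{C_V}{g'(\ell)},\qquad\lambda_0:=\frac{\lambda_V}{A+2},\qquad M:=\frac A{g(1)}.
\end{equation}
The barrier is
\[
F(x,y):=g(|x-y|)\,(A+V(x)+V(y)).
\]
By \eqref{gprop}, it satisfies $g(1)\rho_V\le F\le A\rho_V$.

\begin{lemma}\label{lem:grad}
If $u$ is a classical solution with datum $f\in\cF$, then for all $t>0$ and all $x,y$,
\begin{equation}\label{grad}
|u(t,x)-u(t,y)|\le M\ee^{-\lambda_0t}\rho_V(x,y),\qquad|\nabla u(t,x)|\le3M\ee^{-\lambda_0t}V(x).
\end{equation}
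\end{lemma}

\begin{proof}
The second bound follows from the first on letting $y\to x$. For the first, it suffices to show that, for every $\varepsilon>0$,
\[
\Phi(t,x,y):=g(1)\big(u(t,x)-u(t,y)\big)-\ee^{-\lambda_0t}F(x,y)-\varepsilon\big(V(x)+V(y)+2C_Vt\big)\le0.
\]
Suppose not. Since $u$ is bounded, $\Phi\to-\infty$ as $t+|x|+|y|\to\infty$. So $\Phi$ attains a positive maximum at some point $(t,x,y)$. As $\Phi<0$ when $t=0$ or $x=y$, we have $t>0$ and $r:=|x-y|>0$.

Complete $e_1=(x-y)/r$ to an orthonormal basis $e_1,\dots,e_d$. Put $\sigma_1=-1$ and $\sigma_i=1$ for $i\ge2$. For a function $G$ of two space variables, define the number
\begin{equation}\label{A}
\cA G:=\frac{\dd}{\dd s}\Big|_{s=0+}G\big(x+sb(x),y+sb(y)\big)+\frac12\sum_{i=1}^d\frac{\dd^2}{\dd s^2}\Big|_{s=0}G(x+se_i,y+s\sigma_ie_i).
\end{equation}
On a function of only one of the two variables, $\cA$ acts as $\LL$. At the maximum we have $\partial_t\Phi=0$ and $\cA\Phi\le0$. The equation for $u$ therefore gives
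\[
0\le\partial_t\Phi-\cA\Phi=\ee^{-\lambda_0t}(\cA F+\lambda_0F)-\varepsilon\big(2C_V-\LL V(x)-\LL V(y)\big).
\]
The last bracket is positive by $(\mathbf H_2)$. We obtain a contradiction once we show that $\cA F\le-\lambda_0F$.

Along the first line in \eqref{A}, the distance between the two points has derivative $\la e_1,b(x)-b(y)\ra\le K_1r+K_2r^\alpha\le K+Kr$. Along the line with index $i$, the distance equals $r+2s$ if $i=1$ and $r$ if $i\ge2$, for small $|s|$. Write $S=V(x)+V(y)$. The product rule, Lemma \ref{lem:V}, $(\mathbf H_2)$ and \eqref{gprop} give
\begin{equation}\label{AF}
\begin{split}
\cA F&\le\big(2g''(r)+(K+Kr)g'(r)\big)(A+S)+2g'(r)\la e_1,\nabla V(x)-\nabla V(y)\ra\\
&\qquad+g(r)\big(\LL V(x)+\LL V(y)\big)\\
&\le\big(2g''(r)+(K+Kr+2\kappa)g'(r)\big)(A+S)+g(r)(2C_V-\lambda_VS)\\
&\le g(r)\big(2C_V-2Ag'(r)-\lambda_VS\big).
\end{split}
\end{equation}
If $S\ge4C_V/\lambda_V$, then $2C_V\le\lambda_VS/2$. Otherwise $r\le\ell$, and so $C_V\le Ag'(\ell)\le Ag'(r)$. In both cases $\cA F\le-\frac12\lambda_Vg(r)S$. Since $S\ge2$, we have $A+S\le(A+2)S/2$, and hence $\cA F\le-\lambda_0F$.
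\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Put $C_0=9\ee^\kappa M\ge1$. The case $t=0$ is trivial, so fix $t>0$. Let $f\in\cF$, and let $u$ be the classical solution given by (F1). Let $Y$ be any process of the form
\[
\dd Y_s=(b(Y_s)+\xi_s)\,\dd s+\dd W_s,
\]
where $\xi$ is progressively measurable with locally integrable paths. By It\^o's formula, for $s<t$,
\[
\dd u(t-s,Y_s)=\la\nabla u(t-s,Y_s),\,\xi_s\,\dd s+\dd W_s\ra .
\]
Stop at $\tau_n=\inf\{s:|Y_s|\ge n\}\wedge(t-t/n)$. Before this time the gradient is bounded, so the stochastic integral has mean zero. Since $u$ is bounded and continuous, $\E u(t-\tau_n,Y_{\tau_n})\to\E f(Y_t)$ as $n\to\infty$. The second bound in \eqref{grad} now yields
\begin{equation}\label{duhamel}
\big|\E f(Y_t)-\E u(t,Y_0)\big|\le3M\int_0^t\ee^{-\lambda_0(t-s)}\,\E\big[|\xi_s|V(Y_s)\big]\dd s .
\end{equation}
Apply this to $Y=X^\nu$, for which $\xi=0$, and to $Y=X^{(\delta),\mu}$, for which $|\xi_s|V(Y_s)=R^\delta_s$. We get
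\[
\E f(X^{(\delta),\mu}_t)-\E f(X^\nu_t)\le\mu(u(t,\cdot))-\nu(u(t,\cdot))+3M\int_0^t\ee^{-\lambda_0(t-s)}\,\E R^\delta_s\,\dd s .
\]
Integrating the first bound in \eqref{grad} against measures with marginals $\mu$ and $\nu$ gives
\[
\mu(u(t,\cdot))-\nu(u(t,\cdot))\le M\ee^{-\lambda_0t}\,\cW_{\rho_V}(\mu,\nu).
\]
Taking the supremum over $f\in\cF$ and using Lemma \ref{lem:dual}, we obtain \eqref{main}.
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{sec3}

We define $\cF$ and classical solutions as before, now on $\R^{2d}$. Lemma \ref{lem:dual} used only $V\ge1$ and $|\nabla V|\le\kappa V$, so it remains valid. In place of (F1) we use Kolmogorov's backward equation for smooth coefficients.
\begin{enumerate}
\item[(F3)] \cite[Chapter 5, Theorem 6.1]{Fr}. Consider an SDE with a constant, possibly degenerate, diffusion matrix and a smooth drift whose derivatives of every positive order are bounded. Let $Z^{\bx}$ be its solution started at $\bx$. If $f\in C_b^\infty$, then $u(t,\bx)=\E f(Z^{\bx}_t)$ is a classical solution with datum $f$.
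\end{enumerate}
Following \cite{EGZ2,BHR}, we use a norm that mixes the two components. Put
\[
m:=1+\frac ab,\qquad\beta:=2m+\frac{2L(1+m)}b,\qquad\|(z,v)\|:=\beta|z|+|v+mz|.
\]
With $\Lambda:=\beta+m+1$, we have $|(z,v)|\le|z|+|v|\le\|(z,v)\|\le\Lambda|(z,v)|$. Hence $B$ is Lipschitz for $\|\cdot\|$ with constant $K:=\Lambda(a+b+L)$. Define $g$ by \eqref{g} with this $K$, let $\ell$ be as before, and set
\[
\vartheta:=1\wedge\frac b4,\qquad A:=1+\frac{C_V}{\vartheta g'(\ell)},\qquad\lambda_0:=\frac{\lambda_V}{A+2},\qquad M:=\frac{\Lambda A}{g(1)}.
\]

\begin{lemma}\label{lem:grad2}
Under $(\mathbf B_1)$, $(\mathbf B_2)$ and $(\mathbf B_3')$, every classical solution with datum in $\cF$ satisfies \eqref{grad} on $\R^{2d}$ with these constants.
\end{lemma}

\begin{proof}
Let $F(\bx,\bx')=g(\|\bx-\bx'\|)(A+V(\bx)+V(\bx'))$, so that $g(1)\rho_V\le F\le\Lambda A\rho_V$. Define $\Phi$ as in Lemma \ref{lem:grad}, and suppose that it has a positive maximum at $(t,\bx,\bx')$. Again $t>0$ and $\bx\ne\bx'$. Write
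\[
(z,v)=\bx-\bx',\qquad q=v+mz,\qquad r=\|\bx-\bx'\|,\qquad S=V(\bx)+V(\bx').
\]
Define $\cA$ by \eqref{A}, with drift $B$ and directions $(0,e_i)$. The orthonormal basis $(e_i)$ of $\R^d$ and the signs $\sigma_i$ are chosen below. The right derivative in \eqref{A} exists for $F$ because norms are convex. As before, $\cA$ acts as $\LL$ on functions of one variable, and a contradiction follows from $\cA F\le-\lambda_0F$. By the argument after \eqref{AF}, it is enough to show that
\begin{equation}\label{AF2}
\cA F\le g(r)\big(2C_V-2\vartheta Ag'(r)-\lambda_VS\big).
\end{equation}

\emph{Case $q\ne0$.} Take $e_1=q/|q|$, $\sigma_1=-1$, and $\sigma_i=1$ for $i\ge2$. Along the line with index $i$, the distance equals $r+2s$ if $i=1$ and $r$ if $i\ge2$, for small $|s|$. Its right derivative along the drift is at most $\|B(\bx)-B(\bx')\|\le Kr$. So \eqref{AF} holds with $\nabla_yV$ in place of $\nabla V$, and \eqref{AF2} follows.

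\emph{Case $q=0$.} Take any basis and all $\sigma_i=1$. The distance is then constant along each of the $d$ lines. We have $v=-mz$, so $r=\beta|z|$, $az+bv=-bz$ and $|U(\bx)-U(\bx')|\le L(1+m)|z|$. For $0\le s\le1/b$ it follows that
\[
\big\|\bx-\bx'+s(B(\bx)-B(\bx'))\big\|=\beta(1-bs)|z|+s\,|U(\bx)-U(\bx')-mbz|\le\Big(1-\frac{bs}2\Big)r .
\]
Thus $\cA F\le-\frac b2\,rg'(r)(A+S)+g(r)(2C_V-\lambda_VS)$. Since $r\ge g(r)$ and $b/2\ge2\vartheta$, this gives \eqref{AF2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $\varphi_k$ be a smooth probability density on $\R^{2d}$ supported in the ball of radius $1/k$ about the origin. If $f\in\cF$, then $\ee^{-\kappa/k}f*\varphi_k\in\cF$ by $(\mathbf B_3')$, and these functions converge to $f$ boundedly and pointwise. So the supremum in Lemma \ref{lem:dual} may be restricted to $f\in\cF\cap C_b^\infty$. Fix such an $f$, and fix $t>0$.

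Let $B_k$ be the drift obtained by replacing $U$ with $U*\varphi_k$. It satisfies $(\mathbf B_1)$ with the same $L$, and $|B_k-B|\le2L/k$. By $(\mathbf B_3')$, for large $k$ it also satisfies $(\mathbf B_2)$ with $\lambda_V/2$ in place of $\lambda_V$. Let $u_k$ be the classical solution given by (F3) for $B_k$ and $f$. By Lemma \ref{lem:grad2}, $u_k$ satisfies \eqref{grad} with constants $\lambda_0,M$ that do not depend on $k$ or $f$. Gronwall's inequality for the flow of the SDE gives in addition $|\nabla u_k(s,\cdot)|\le\Lambda\ee^{Ks}\|\nabla f\|_\infty$.

Now let $\dd Y_s=(B(Y_s)+\xi_s)\,\dd s+(0,\dd W_s)$. The drift of $u_k(t-s,Y_s)$ is $\la\nabla u_k(t-s,Y_s),\xi_s+(B-B_k)(Y_s)\ra$. Hence \eqref{duhamel} holds for $u_k$ with the extra term $\gamma_k:=2Lt\Lambda\ee^{Kt}\|\nabla f\|_\infty/k$ on the right. Apply it to $Z^\nu$, with $\xi=0$, and to $Z^{(\delta),\mu}$, with $\xi_s=B(Z^{(\delta),\mu}_{s_\delta})-B(Z^{(\delta),\mu}_s)$. As in Section \ref{sec2}, we obtain
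\begin{align*}
\E f(Z^{(\delta),\mu}_t)-\E f(Z^\nu_t)&\le M\ee^{-\lambda_0t}\,\cW_{\rho_V}(\mu,\nu)\\
&\quad+3M\int_0^t\ee^{-\lambda_0(t-s)}\,\E\big[|\xi_s|V(Z^{(\delta),\mu}_s)\big]\dd s+2\gamma_k .
\end{align*}
Here $|\xi_s|\le2(a+b+L)|Z^{(\delta),\mu}_s-Z^{(\delta),\mu}_{s_\delta}|$. Let $k\to\infty$, take the supremum over $f$, and apply Lemma \ref{lem:dual}.
\end{proof}

\end{document}
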